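# Tight Bounds for Sparse Recovery with Partial Support Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse recovery with partial support knowledge (SRPSK), a vector $x\in\mathbb R^n$ is measured linearly, and a set $S$ of size $s$ is revealed afterwards. The decoder must match, within a factor $1+\epsilon$, the $\ell_p$ error of the best $k$-sparse vector supported on $S$. Do Ba and Indyk gave matching measurement bounds for $p=2$ and $s=O(\epsilon n/\log(n/\epsilon))$, for decoders whose output is supported on $S$.

We determine the measurement complexity of SRPSK up to absolute constants for all $p\in[1,2]$, all $k\le s\le n$ and all $\epsilon\in[0,1]$. Let $L=\ln(es/k)$. For $p=1$ and $n/k\ge\epsilon^{-3}$ the answer is
$$\Theta\Big(k\min\Big\{L/\epsilon,\ \sqrt{L\ln(en/k)/\epsilon}\Big\}\Big).$$
For $p=2$ it is $\Theta(\min\{kL/\epsilon,\sqrt{nkL}\})$. If the output must be supported on $S$, the answer for $p=2$ is $\Theta(\min\{kL/\epsilon,\ n-s+\sqrt{nkL}\})$, again for all parameters.

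## 1 Introduction

A *linear sketch* of a signal $x\in\mathbb R^n$ is a vector $Ax$, where $A$ is a random $m\times n$ matrix. Its entries are called *measurements*. In *stable sparse recovery* one uses the sketch to find a vector $\hat x$ that, with probability $3/4$, satisfies
$$\|x-\hat x\|_p^p\le(1+\epsilon)\min_{k\text{-sparse }x'}\|x-x'\|_p^p .$$
For $p=2$, $O((k/\epsilon)\log(n/k))$ measurements suffice [9, 10]. Price and Woodruff [12] showed that this many are needed when $\epsilon>\sqrt{k\log n/n}$. For $p=1$ they proved an upper bound of $O(k\epsilon^{-1/2}\log^3(1/\epsilon)\log n)$ and a lower bound of $\Omega(k\epsilon^{-1/2}/\log^2(k/\epsilon))$.

Do Ba and Indyk [6] introduced the variant SRPSK. Here the decoder also receives a set $S$ of size $s$, unknown when $A$ is chosen, and competes only with vectors $x'$ supported on $S$. They proved an upper bound of $O((k/\epsilon)\log(s/k))$ for $p=2$. They also gave a lower bound of the same order for $p\in\{1,2\}$ and $s=O(\epsilon n/\log(n/\epsilon))$. For $p=2$, the lower bound of [12] applied to $s$ coordinates covers the further range $\epsilon>\sqrt{k\log s/s}$. The case $s=k$ is essentially the *set query* problem, which Price [11] solved with $O(k/\epsilon)$ measurements for $p\in\{1,2\}$.

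Call a solution *confined* if it always has $\operatorname{supp}(\hat x)\subseteq S$. The definition in [6] does not require this, but the lower bound proof there assumes it. The two versions have different complexities, so we treat both.

**Results** For $1\le p\le2$, $1\le k\le s\le n$ and $0\le\epsilon\le1$, put
$$L=\ln\frac{es}{k},\qquad \epsilon_0=\Big(\frac{kL^{p/2}}{n}\Big)^{2/(2+p)},\qquad \bar\epsilon=\max\{\epsilon,\epsilon_0\},\qquad \Lambda=\ln\frac{e\bar\epsilon}{\epsilon_0}.$$
We show (Thms. 6 and 13) that the measurement complexity of SRPSK is $\Theta(M)$, where
$$M=k\,(L/\bar\epsilon)^{p/2}\min\{L/\bar\epsilon,\ \Lambda\}^{1-p/2}. \tag{1}$$
When $n/k\ge\epsilon^{-3}$, one may replace $\bar\epsilon$ by $\epsilon$ and $\Lambda$ by $\ln(en/k)$. For $p=2$ we have $M=\min\{kL/\epsilon,\sqrt{nkL}\}$.

For confined solutions and $p=2$, we show (Thms. 6, 7 and 13) that the complexity is
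$$\Theta\big(\min\{kL/\epsilon,\ n-s+\sqrt{nkL}\}\big). \tag{2}$$
This removes the restriction on $s$ from the main theorem of [6]. It also shows that the lower bound there needs confinement. For $k=1$, $s=2$ and $\epsilon=n^{-3/4}$, (2) has order $n^{3/4}$ while (1) has order $n^{1/2}$.

For confined solutions and $p<2$, we obtain $\Theta(kL/\epsilon)$ whenever $s\le\epsilon(n-s)$. For larger $s$, our bounds in this last case do not always match.

**Motivation** The purpose of SRPSK is to quantify how much side information saves. For $p=1$, earlier work suggests two strategies: work inside $S$ and pay $kL/\epsilon$, or ignore $S$ and pay roughly $k\log n/\sqrt\epsilon$. Formula (1) shows that both can be wasteful. For $s=2k\le\sqrt n$ and $\epsilon=1/\log^2n$, both cost at least $k\log^2n$, and the optimum is $\Theta(k\log^{3/2}n)$.

**Our techniques** The *upper bound* has two stages. The first recovers coefficients in $S$, using the pruning step of Nakos and Song [10] followed by a set query. The second cancels the error of the first by recovering some of the noise, an idea of Price and Woodruff [12]. Only the second stage searches outside $S$, so only it pays the factor $\Lambda$. We express the loss of one stage and the gain of the other by a single functional, and balance them with no logarithmic overhead.

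The *lower bound* needs noise that hides a spike of height $h$ and is itself hard to recover. As in [6, 7], we stack sparse vectors at geometrically decreasing scales, so that a sketch carries $O(m)$ information about each layer. We then cut each spike into about $h$ unit pieces and hide each piece in the top layer of its own noise vector. These vectors overlap only inside $S$, much as in multiparty set disjointness [1]. A martingale argument across the layers limits what the decoder can gain from the noise.

## 2 Preliminaries

For $v\in\mathbb R^n$, let $v_S$ agree with $v$ on $S$ and vanish elsewhere. Let $v_{S,k}$ keep the $k$ largest entries of $v_S$. We rank coordinates by decreasing magnitude and write $v_{(t)}$ for the magnitude of rank $t$, with $v_{(t)}=0$ for $t>n$. The vector $v_{-q}$ is $v$ with the ranks up to $q$ set to zero. For $1\le p\le2$,
$$\|v_{-q}\|_2^2\le v_{(q)}^{2-p}\|v\|_p^p\le q^{1-2/p}\|v\|_p^2. \tag{3}$$
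The *mass* of a set of coordinates is the sum of $|v_i|^p$ over it. Implied constants are absolute unless stated otherwise, and information is measured in nats.

A *solution* to $\mathrm{SRPSK}_p$ is a distribution of $m\times n$ matrices $A$ together with a decoder. For every $x$ and every $S$ of size $s$, the decoder computes from $(A,Ax,S)$ a vector $\hat x$ such that, with probability at least $3/4$,
$$\|x-\hat x\|_p^p\le(1+\epsilon)\|x-x_{S,k}\|_p^p. \tag{4}$$
We regard the decoder's coins as part of $A$. Clearly $m\ge1$.

**Lemma 1.** *Let $h=\max\{1,\sqrt{L/(\bar\epsilon\Lambda)}\}$ and $d=kh^p/\bar\epsilon$. Then:*

1. *$M=dL/h^2\le kh^p\Lambda$, with equality if $L\ge\bar\epsilon\Lambda$.*
2. *$kh^p\le d\le n$ and $\Lambda\le\ln(en/d)\le3\Lambda$. If $\epsilon\le\epsilon_0$, then $d=n$.*
3. *$n/k\le(hn/d)^4$.*
4. *If $n/k\ge\epsilon^{-3}$, then $\bar\epsilon=\Theta(\epsilon)$ and $\Lambda=\Theta(\ln(en/k))$.*

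*Proof.* Since $L\le s/k$, we have $\bar\epsilon\le1$. Put $\mu=\min\{L/\bar\epsilon,\Lambda\}=L/(\bar\epsilon h^2)\in[1,\Lambda]$. Substitution gives
$$M=kh^p\mu=dL/h^2,\qquad n/d=(\bar\epsilon/\epsilon_0)^{1+p/2}\mu^{p/2},$$
and items 1 and 2 follow. Item 3 follows from $n/k=(n/d)h^p/\bar\epsilon$ and $1/\bar\epsilon\le h^2\Lambda\le h^2n/d$. For item 4, note that $k/n\le\epsilon_0\le\sqrt{kL/n}$. Hence $\Omega((n/k)^{1/12})\le\epsilon/\epsilon_0\le n/k$. □

## 3 Lower bounds

We begin with a form of Fano's inequality.

**Lemma 2.** *Let $z$ be uniform among the vectors in $\{0,\pm1\}^{s'}$ with exactly $k'\ge1$ nonzeros. Suppose that a function of $Y$, with values in $\{0,\pm1\}^{s'}$, differs from $z$ in at most $k'/100$ places with probability at least $0.6$. Then $I(z;Y)=\Omega(k'\ln(es'/k'))$.*

*Proof.* There are at least $(2s'/k')^{k'}$ choices of $z$. A Hamming ball of radius $k'/100$ has at most $(200es'/k')^{k'/100}\le(2s'/k')^{k'/10}$ points, and only one point if $k'=1$. So a guess independent of $z$ succeeds with probability at most $\alpha=\min\{1/2,(2s'/k')^{-0.9k'}\}$. By data processing, $I(z;Y)$ is at least the binary relative entropy $D(0.6\,\|\,\alpha)=\Omega(\ln(1/\alpha))$. □

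A *trit of rate $\gamma$* equals each of $\pm1$ with probability $\gamma/2$, and is $0$ otherwise. Fix $0<\lambda\le1/16$, rates $\gamma_0,\gamma_1\le\gamma\le1/2$, and a *type* $\omega_0\in\{0,1\}$. Draw fair bits $\omega=(\omega_1,\omega_2,\dots)$. Given $\omega$, let $\xi_0,\xi_1,\dots$ be independent vectors, where $\xi_j$ consists of independent trits of rate $\gamma_{\omega_j}$. We call
$$W=\sum_{j\ge0}\lambda^j\xi_j$$
*layered noise*. The two rates let us change the rate of the top layer without losing self-similarity.

The next lemma is an analytic form of the stacking argument of [7]. It is related to the dimension formula for self-similar measures in [8].

**Lemma 3.** *For every matrix $A$ with $m$ rows, either type, and every $j$,*
$$I(\xi_j;AW\mid\xi_{<j},\omega)\le2m\ln(1/\lambda).$$

*Proof.* Make the type a fair bit too, and include it in $\omega$. It then suffices to prove the bound $m\ln(1/\lambda)$. The pairs $(\omega_j,\xi_j)$ are now i.i.d., so the left side does not depend on $j$.

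Let $g\sim N(0,I_m)$ and $f(r)=I(\xi_0;AW+\lambda^rg\mid\omega)$. Subtracting the known layers and rescaling shows that $I(\xi_j;AW+\lambda^rg\mid\xi_{<j},\omega)=f(r-j)$. The chain rule and the capacity of the Gaussian channel give
$$\sum_{i=1}^rf(i)=I(\xi_{<r};AW+\lambda^rg\mid\omega)\le\tfrac m2\ln(1+C_A\lambda^{-2r}),$$
where $C_A$ does not depend on $r$. Hence $\liminf_r f(r)\le m\ln(1/\lambda)$. Mutual information is lower semicontinuous under weak convergence. Applying this for each $\omega$, and then Fatou's lemma, gives $I(\xi_0;AW\mid\omega)\le\liminf_r f(r)$. □

Next we show that little of the noise can be recovered.

**Lemma 4.** *Let $A$ have $m\ge1$ rows, and let $t$ be any randomized function of $(AW,\omega)$. Then, with $C_\lambda$ depending only on $\lambda$,*
$$\mathbb E\big(\|W\|_p^p-\|W-t\|_p^p\big)^+\le C_\lambda\, m/\ln(1/\gamma).$$

*Proof.* Since $|W_i|\le2$, we may clip the entries of $t$ to $[-2,2]$. Condition on $\omega$. For $|\tau|\le2$, let $G(w,\tau)=|w|^p-|w-\tau|^p$. Set $\nu=2$ if $p\ge3/2$, and $\nu=1+p/2$ otherwise.

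We first claim that, for some $c=c(\lambda)>0$,
$$\mathbb E\,G(W_i,\tau)\le-c|\tau|^\nu. \tag{5}$$
By symmetry, $-\mathbb E\,G$ is the mean of the nonnegative quantity $\frac12(|W_i+\tau|^p+|W_i-\tau|^p)-|W_i|^p$. For $p\ge3/2$, the claim follows because $|y|^p$ has second derivative at least $3/8$ for $0<|y|\le4$.

For $p<3/2$ and $\tau\ne0$, the quantity is at least $|\tau|^p/2$ whenever $|W_i|\le|\tau|/2$. That happens if the first $j$ layers vanish at $i$, where $j$ is least with $\lambda^j\le|\tau|/4$. This event has probability at least $2^{-j}\ge\lambda^{j/4}\ge(\lambda|\tau|/4)^{1/4}$. Since $p+1/4\le\nu$, (5) follows.

We also claim that
$$|w-w'|\le2\lambda^j\quad\Longrightarrow\quad|G(w,\tau)-G(w',\tau)|\le\beta_j:=8\lambda^{j/4}|\tau|^{\nu/2}. \tag{6}$$
The derivative of $|y|^p$ changes by at most $4r^{p-1}$ over a distance $r$. So, with $r=|w-w'|$, the difference is at most both $4r|\tau|^{p-1}$ and $4r^{p-1}|\tau|$. For $p\ge3/2$, use the second bound. Otherwise use their geometric mean with weights $1/4$ and $3/4$, which is $4r^{(3p-2)/4}|\tau|^{\nu/2}$.

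For fixed $\tau$, consider the martingale differences
$$\Delta_{j,i}(\tau)=\mathbb E[G(W_i,\tau)\mid\xi_{\le j}]-\mathbb E[G(W_i,\tau)\mid\xi_{<j}].$$
Given $\xi_{<j}$, this is a centered function of the trit $\xi_{j,i}$. By (6) its oscillation is at most $\beta_j$, so its variance is at most $\gamma\beta_j^2$.

Let $\theta_j=c'\lambda^{-j/4}\ln(1/\gamma)$, where $c'=\min\{1/32,c/128\}$. Then $e^{\theta_j\beta_j}\le\gamma^{-1/2}$. Using $\sqrt\gamma\ln(1/\gamma)\le1$ and $\lambda^{1/4}\le1/2$, we get
$$\ln\mathbb E\big[e^{\theta_j\Delta_{j,i}(\tau)}\mid\xi_{<j}\big]\le\gamma\theta_j^2\beta_j^2e^{\theta_j\beta_j}\le\theta_j\,c\,2^{-j-1}|\tau|^\nu .$$
Define
$$F_j=\theta_j\sum_i\big(\Delta_{j,i}(t_i)-c\,2^{-j-1}|t_i|^\nu\big).$$
For each *fixed* $t$ we have $\mathbb E[e^{F_j}\mid\xi_{<j}]\le1$, and hence $\mathbb E[e^{F_j^+}\mid\xi_{<j}]\le2$. For the actual $t$, apply the Donsker–Varadhan inequality and average over $\omega$. By data processing and Lem. 3,
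$$\mathbb EF_j^+\le I(\xi_j;t\mid\xi_{<j},\omega)+\ln2\le2m\ln(1/\lambda)+\ln2 .$$
By (6), the martingale converges to $G(W_i,\tau)$ uniformly in $\tau$. So (5) gives $\sum_iG(W_i,t_i)\le\sum_jF_j^+/\theta_j$. Finally, $\sum_j1/\theta_j\le2/(c'\ln(1/\gamma))$. □

We can now build the hard instance.

**Lemma 5.** *Let $N\in\{n,n-s\}$, and let the reals $h\ge1$, $d$ and $b$ satisfy*
$$kh^p\le d\le N,\qquad\epsilon d\le kh^p,\qquad1\le b\le\min\{s/k,\sqrt{hN/d}\}.$$
*(a) If $N=n$, every solution has $m=\Omega(\min\{d\ln(eb)/h^2,\ kh^p\ln(en/d)\})$.*

*(b) If $N=n-s$, every confined solution has $m=\Omega(d\ln(eb)/h^2)$.*

*Proof.* Let $a=10^{-4}$, $\lambda=(a/120000)^2$ and $H=\lceil h\rceil$. The hypotheses imply $bk\le N$.

*The instance.* Independently give each $i\in[N]$ a color $\chi_i$. It is $0$ with probability $abk/N$, and otherwise uniform in $[H]$. Let $S_0$ be the set of color $0$, and let $U_l$ be the set of color $0$ or $l$. Let $z$ consist of independent trits of rate $1/b$ on $S_0$, and vanish elsewhere. Since $\Pr[i\in U_l]\ge1/H$,
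$$\kappa:=\Pr[z_i\ne0\mid i\in U_l]\le aHk/N\le2ad/N.$$
Set $\gamma_0=\lambda d/N$ and $\gamma_1=\gamma_0+\kappa(1-\gamma_0)$. Both are at most $\gamma:=d/(2N)$.

Draw $\omega$. For each $l\in[H]$, form a vector $X^l=\sum_j\lambda^j\xi^l_j$ supported on $U_l$, as follows. If $z_i\ne0$, set $\xi^l_{0,i}=z_i$. All other entries are independent trits, of rate $\gamma_0$ in layer $0$ and of rate $\gamma_{\omega_j}$ in layer $j\ge1$. The signal is
$$x=\sum_lX^l=Hz+V+W,$$
where $V$ is supported on $S_0$ and $W$ on $[N]\setminus S_0$. We use two properties of this distribution.

- (P1) Given $U_l$ alone, $X^l$ is layered noise of type $1$. The vector $z$ arises from $\xi_0^l$ by retaining each entry independently with probability $\kappa/\gamma_1$.
- (P2) Given $(\chi,z)$, $W$ is layered noise of type $0$. Given $\omega$ as well, it is independent of $V$.

We bound $\mathcal I=I(z;Ax\mid A,\chi,\omega)$ from both sides.

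*The sketch says little about $z$.* Fix $A$ and let $Y_l=AX^l$. The $Y_l$ are independent given $(z,\chi,\omega)$, and the conditional law of $Y_l$ depends only on $(z,U_l,\omega)$. Therefore
$$I(z;Ax\mid\chi,\omega)\le\sum_lI(z;Y_l\mid\chi,\omega)\le\sum_lI(z,\chi;Y_l\mid U_l,\omega)=\sum_lI(z;Y_l\mid U_l,\omega).$$
For a vector $\xi$ with independent entries and a fixed set $R$, the chain rule gives $I(\xi_R;Y)\le\sum_{i\in R}I(\xi_i;Y\mid\xi_{<i})$. Average this over the retained set in (P1) and apply Lem. 3:
$$I(z;Y_l\mid U_l,\omega)\le\frac{\kappa}{\gamma_1}I(\xi_0^l;Y_l\mid U_l,\omega)\le\frac{aHk}{\lambda d}\cdot2m\ln(1/\lambda).$$
Summing over $l$,
$$\mathcal I=O(h^2km/d). \tag{7}$$

*Typical sizes.* Let $k'=\|z\|_0$ and $s'=|S_0|$. These are binomial, with means $ak$ and $abk$. Call $(\chi,z)$ *typical* if $ak/2\le k'\le k$ and $abk/2\le s'\le bk$.

By the Paley–Zygmund inequality, a binomial of mean $\mu$ is at least $\mu/2$ with probability at least $\mu/(4+4\mu)$. So the lower bound on $k'$ holds with probability at least $a/8$. If $abk\le2$, it implies the lower bound on $s'$. Otherwise the latter has probability at least $1/6$, and the two events are positively correlated by Harris's inequality.

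Each upper bound fails with probability at most $(ea)^2$. This follows from $\Pr[X\ge j]\le(e\mu/j)^j$ with $j=\lfloor\mu/a\rfloor+1\ge2$. Hence $(\chi,z)$ is typical with probability at least $a/48-2(ea)^2>10^{-6}$.

*The decoder finds $z$.* Fix a typical $(\chi,z)$. Extend $S_0$ to a set $S$ of size $s$ by a fixed rule, using only coordinates outside $[N]$ in case (b). Run the decoder, and let
$$\Gamma=\big(\|W\|_p^p-\|W-\hat x_{[N]\setminus S_0}\|_p^p\big)^+.$$
In case (b), $\Gamma=0$. In case (a), (P2) and Lem. 4 give $\mathbb E\Gamma=O(m/\ln(en/d))$. So either $m=\Omega(kh^p\ln(en/d))$ and we are done, or $\mathbb E\Gamma\le\frac12\sqrt\lambda\,kh^p$. Assume the latter.

We have $\mathbb E|W_i|^p\le2\,\mathbb E|W_i|\le4\lambda d/N$. Each $V_i$ has mean zero and variance at most $4\lambda hd/N$. Since $b\le(hN/d)^{p/2}$,
$$\epsilon\,\mathbb E\|W\|_p^p\le4\lambda kh^p,\qquad\mathbb E\|V\|_p^p\le bk(4\lambda hd/N)^{p/2}\le2\sqrt\lambda\,kh^p.$$
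The vector $Hz$ is $k$-sparse and supported on $S$. So (4) implies $\|(x-\hat x)_{S_0}\|_p^p\le\Gamma+\epsilon\|W\|_p^p+2\|V\|_p^p$, and hence
$$\|\hat x_{S_0}-Hz\|_p^p\le2\Gamma+2\epsilon\|W\|_p^p+6\|V\|_p^p.$$
The right side has mean at most $15\sqrt\lambda\,kh^p$.

Round $\hat x_{S_0}/H$ entrywise to $\{0,\pm1\}$. Each wrong entry contributes at least $h^p/4$ to the left side. So with probability at least $3/4-1/10$, there are at most $600\sqrt\lambda\,k\le k'/100$ wrong entries.

Given $\chi$ and $k'$, the vector $z$ is uniform as in Lem. 2 and is independent of $(A,\omega)$. Conditioning on $k'$, a function of $z$, does not increase $\mathcal I$. For typical sizes, $k'\ln(es'/k')=\Omega(k\ln(eb))$. Thus $\mathcal I=\Omega(k\ln(eb))$, and comparison with (7) proves the lemma. □

**Theorem 6.** *Every solution to $\mathrm{SRPSK}_p$ uses $\Omega(M)$ measurements. If $\epsilon(n-s)\ge k$, every confined solution uses*
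$$\Omega\Big(\frac k\epsilon\ln\frac{e\min\{s,\epsilon(n-s)\}}{k}\Big)$$
*measurements.*

*Proof.* For the first claim, take $h,d$ from Lem. 1 and $b=(s/k)^{1/8}$. By Lem. 1, the hypotheses of Lem. 5(a) hold and both terms of its minimum are $\Omega(M)$. For the second claim, use Lem. 5(b) with $h=1$, $d=k/\epsilon$ and $b=\min\{s/k,\sqrt{\epsilon(n-s)/k}\}$. □

Confined solutions obey one more bound. Its proof combines the Gaussian channel argument of [12] with an exchangeability argument for leverage scores, as in [4].

**Theorem 7.** *Every confined solution to $\mathrm{SRPSK}_p$ uses $\Omega(\min\{n-s,\ kL^{p/2}/\epsilon\})$ measurements.*

*Proof.* Let $d$ be the integer part of the minimum; we may assume $d\ge1$. Split $[s+d]$ uniformly at random into $S$ of size $s$ and $U$ of size $d$. Let $z$ have exactly $k$ nonzero entries, with uniform positions in $S$ and uniform signs. Let $W$ be standard Gaussian on $U$, and put $x=hz+W$ with $h=2000\sqrt L$.

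For confined $\hat x$, (4) gives $\|\hat x-hz\|_p^p\le\epsilon\|W\|_p^p$. The right side has mean at most $kL^{p/2}$. So with probability at least $0.65$, rounding $\hat x/h$ makes at most $k/100$ errors. By Lem. 2, $I(z;Ax\mid A,S)\ge ckL$ for an absolute constant $c>0$.

Let $\alpha=c/4$. We may assume $m\le\alpha d/2$. Write $A_i$ for column $i$ and $A_U$ for the columns in $U$. For $i\in S$, let
$$\ell_i=A_i^T(A_UA_U^T+A_iA_i^T)^+A_i$$
be the leverage score of $i$ within $U\cup\{i\}$. The leverage scores of any set of columns sum to at most $m$. By exchangeability, a random $i\in S$ therefore has $\mathbb E\ell_i\le m/(d+1)$.

So $B=\{i\in S:\ell_i>m/(\alpha d)\}$ has expected size at most $\alpha s$. Each $z_i$ has entropy at most $2kL/s$, and hence $z_B$ has entropy at most $2\alpha kL$ given $(A,S)$.

For $i\in S\setminus B$ we have $\ell_i\le1/2$. Thus $A_i$ lies in the range of $A_U$, and $\|A_U^+A_i\|_2^2=\ell_i/(1-\ell_i)\le2m/(\alpha d)$. Shifting $AW$ by $hAz_{S\setminus B}$ costs relative entropy $\frac12h^2\|A_U^+Az_{S\setminus B}\|_2^2$. The signs of $z$ are independent, so this has mean at most $h^2km/(\alpha d)$. Revealing $z_B$ first, we obtain
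$$ckL\le2\alpha kL+h^2km/(\alpha d).$$
Therefore $m=\Omega(d)$. □

For $p=2$, Thms. 6 and 7 together give the lower bound in (2).

## 4 Upper bounds

All sketches below are drawn independently. By linearity, a decoder may apply any of them to $x$ minus an earlier estimate. Let $K=10^5$. In Lems. 8 and 10, $S$ is any set of size at most $s$, unknown to the sketch.

The first lemma adapts the pruning step of [10], which is a Count-Sketch [2] with continuous multipliers.

**Lemma 8.** *Let $k\le\min\{s,q\}$ and $0<\delta\le1/2$. From $O(q\ln(es/(k\delta)))$ measurements one can find $T\subseteq S$ with $|T|\le Kk$ such that, with probability $1-\delta$,*
$$\|x_T\|_p^p\ge\|x_{S,k}\|_p^p-O(k\tau^p),\qquad\text{where }\tau^2=\|x_{-q}\|_2^2/q.$$

*Proof.* If $|S|\le Kk$, return $S$. Otherwise use an odd number $R=\Theta(\ln(es/(k\delta)))$ of hash tables, each with $32q$ buckets. In each table, coordinate $i$ adds $g_ix_i$ to a random bucket, where $g_i$ is uniform on $[-2,-1]\cup[1,2]$. The *score* $\sigma_i$ is the median absolute value of the buckets of $i$. Let $T$ hold the $Kk$ highest scores in $S$.

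In one table, $i$ shares a bucket with another coordinate of rank at most $q$ with probability at most $1/32$. The remaining coordinates contribute second moment at most $\tau^2/8$. By Hoeffding's inequality,
$$|x_i|-\tau\le\sigma_i\le2|x_i|+\tau$$
fails with probability at most $e^{-R/8}$. Call $i$ *bad* if it fails. With probability $1-\delta/2$, at most $k$ elements of $S$ are bad.

Let $\theta$ be the magnitude of rank $(K-1)k+1$ in $x_S$, and let $t=2\theta+\tau$. On the event above, at most $Kk$ scores in $S$ exceed $t$, so $T$ contains all of them.

The density of $g_i$ is at most $1/2$. So for $|x_i|>16t$ we have $\Pr[\sigma_i\le t]\le(4t/|x_i|)^{R/2}$, which gives $|x_i|^p\Pr[\sigma_i\le t]\le2^{-R}(16t)^p$. By Markov's inequality, with probability $1-\delta/2$ the entries of $x_{S,k}$ with score at most $t$ have mass at most $2k(16t)^p$. This bounds the mass of $x_{S,k}$ that $T$ misses.

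If $\theta\le4\tau$, the missed mass is $O(k\tau^p)$. Otherwise it is at most $2k(48\theta)^p$. In that case, at least $(K-2)k$ members of $T$ have score at least $\theta-\tau$. At least $(K-4)k$ of them are neither bad nor in the support of $x_{S,k}$, and each of those has $|x_i|\ge(\theta-2\tau)/2\ge\theta/4$. Since $K-4\ge2\cdot192^2$, their mass makes up for the missed mass. □

Next comes a set query in the spirit of [11], with the peeling arranged in rounds as in [9]. We need its error to be linear and to be controlled in several norms at once. We write $\|v\|_0^0$ for the support size.

**Lemma 9.** *Let $r\le q$ and $0<\delta\le1/2$. There is a sketch with $O(q/\delta)$ rows with the following property. For every $T$ with $|T|\le r$, there is a random linear map $B:\mathbb R^{\bar T}\to\mathbb R^T$ such that the decoder, given $T$, returns $x_T+Bx_{\bar T}$ with probability $1-\delta$. Moreover,*
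$$\mathbb E\|Bv\|_a^a\le\delta\,(r/q)\,\|v\|_a^a\qquad\text{for all }v\text{ and all }a\in\{0\}\cup[1,2].$$

*Proof.* For $t=0,\dots,\lfloor\log_4r\rfloor$, hash with random signs into $\lceil8q2^{-t}/\delta\rceil$ buckets. Start with $T_0=T$. In round $t$, subtract all earlier estimates from table $t$. Estimate each member of $T_t$ that shares its bucket with no other member by its signed bucket value. The other members form $T_{t+1}$. Abort if $|T_{t+1}|>|T_t|/4$.

Until an abort, the ratio of $|T_t|$ to the number of buckets is at most $\alpha_t=2^{-t}\delta r/(8q)$. By Markov's inequality, we abort with probability at most $\sum_t4\alpha_t\le\delta$. Otherwise all of $T$ is estimated.

Each estimation error is a signed sum of entries of $x_{\bar T}$ and of earlier errors. This defines $B$, which we take to be zero on coordinates that are never estimated.

Let $y$ be the current residual outside $T_t$. Each entry of $y$ enters some estimate of round $t$ with probability at most $\alpha_t$. For the stated exponents, $\mathbb E\|\sum_i\pm y_i\|_a^a\le\sum_i\|y_i\|_a^a$. So the round multiplies $\mathbb E\|y\|_a^a$ by at most $1+\alpha_t$. Hence $\mathbb E\|Bv\|_a^a\le(e^{\sum_t\alpha_t}-1)\|v\|_a^a\le\delta(r/q)\|v\|_a^a$. □

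For $q$ a multiple of $k$, define $\Phi_{k,q}=P+Q$, where
$$P(v)=\frac kq\sum_{q/k<t\le q}v_{(t)}^p,\qquad Q(v)=k\Big(\frac{\|v_{-q}\|_2^2}{q}\Big)^{p/2}.$$
This functional is nondecreasing in each $|v_i|$. By (3), $\Phi_{k,q}(v)\le2(k/q)\|v\|_p^p$.

**Lemma 10.** *Let $k\le s$, let $q$ be a multiple of $k$, and let $0<\delta\le1/2$. From $O(\delta^{-1}q\ln(es/k))$ measurements one can find $T\subseteq S$ with $|T|\le Kk$, and $\hat x$ supported on $T$, such that with probability $1-\delta$,*
$$\|x-\hat x\|_p^p\le\|x-x_{S,k}\|_p^p+\Phi_{k,q}(x_{\bar T}).$$

*Proof.* Let $C$ be a large constant. Run Lem. 8 and then Lem. 9, with $r=Kk$, with $Cq$ in place of $q$, and with $\delta/5$ in place of $\delta$. Put $y=x_{\bar T}$. Since $Cq\ge q+Kk$, we have $\|x_{-Cq}\|_2\le\|y_{-q}\|_2$. So the loss in Lem. 8 is $O(C^{-1/2})Q(y)$.

Split $y=y^0+y'+y''$ according to the rank intervals $[1,q/k]$, $(q/k,q]$ and $(q,\infty)$. Apply Lem. 9 with $a=0,p,2$ respectively. By Markov's inequality, each of the following fails with probability at most $\delta/5$:
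$$By^0=0,\qquad\|By'\|_p^p\le\frac KC\,P(y),\qquad\|By''\|_2^2\le\frac{Kk}{Cq}\|y''\|_2^2.$$
The vector $By''$ is $Kk$-sparse, so Hölder's inequality gives $\|By''\|_p^p\le KC^{-1/2}Q(y)$. Now use $\|x-\hat x\|_p^p=\|x\|_p^p-\|x_T\|_p^p+\|By\|_p^p$ and take $C$ large. □

The second stage wins back $\Phi_{k,q}$ by subsampling at several rates, as in [12].

**Lemma 11.** *Let $a\le b$ be positive integers, and sample each coordinate of $v$ independently with probability $\pi$. With probability at least $1-4/(\pi a)$, the sampled coordinates of rank at most $b$ have mass at least $\frac\pi2\sum_{t\le b}\min\{v_{(t)},v_{(a)}\}^p$.*

*Proof.* Let $\Sigma$ be the sum in the statement. Each term is at most $\Sigma/a$. So the sum of the sampled terms has mean $\pi\Sigma$ and variance at most $\pi\Sigma^2/a$. Apply Chebyshev's inequality. □

**Lemma 12.** *Let $J\ge0$ be an integer, let $q\ge400(J+1)^3k$ be a multiple of $k$, and let $D=2^Jq$. From $O(k2^{Jp/2}\ln(e+n/D))$ measurements of $v$ one can find $\hat v$ such that, with probability $0.9$,*
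$$\|v-\hat v\|_p^p\le\|v\|_p^p-\Phi_{k,q}(v)+4k\big(\|v_{-D}\|_2^2/q\big)^{p/2}.$$

*Proof.* For $j=0,\dots,J$, put
$$d_j=2^{-j}D,\qquad r_j=400(j+1)^2k(d_j/q)^{p/2},\qquad\pi_j=r_j/d_j,\qquad\delta_j=\frac1{100(j+1)^2}.$$
Since $d_j\ge q$, we have $\sum_j\pi_j\le400(J+1)^3k/q\le1$. Choose disjoint sets $S_j$ by placing each coordinate independently in $S_j$ with probability $\pi_j$.

Apply Lem. 10 to $v_{S_j}$, with the set $S_j$, failure probability $\delta_j$, and parameters
$$k_j=\lceil r_j/\delta_j\rceil,\qquad q_j=C(j+1)^{12}k_j,\qquad s_j=\lceil k_j\max\{1,n/d_j\}\rceil.$$
Here $C$ is a large integer. Let $\hat v$ be the sum of the outputs. The number of rows is
$$\sum_jO\big((j+1)^{18}\,k2^{(J-j)p/2}\,(j+\ln(e+n/D))\big)=O\big(k2^{Jp/2}\ln(e+n/D)\big).$$

Write $Z=\|v_{-q}\|_2^2$, $P=P(v)$ and $Q=Q(v)$. For each $j$ we require four events:

- $|S_j|\le s_j$;
- $S_j$ contains at most $k_j$ coordinates of rank at most $d_j$;
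- $\|(v_{-q})_{S_j}\|_2^2\le k_jZ/d_j$;
- Lem. 10 succeeds.

Each adds at most $\delta_j$ to the failure probability, the first three by Markov's inequality. The total is less than $0.07$.

*The loss.* Let $y=v_{S_j}$, and let $g_j$ be the mass of its $k_j$ largest entries. The second and third events give $\|y_{-k_j}\|_2^2\le k_jZ/d_j$. Applying the power mean inequality to the ranks in $(k_j,q_j]$,
$$\Phi_{k_j,q_j}(y)\le\frac{k_j}{q_j}g_j+2k_j\Big(\frac{k_jZ}{q_jd_j}\Big)^{p/2}\le\frac{g_j}2+O(C^{-1/2})\frac{Q}{(j+1)^2}.$$
For large $C$, summing over the disjoint sets $S_j$ gives
$$\|v-\hat v\|_p^p\le\|v\|_p^p-\tfrac12\sum_jg_j+Q. \tag{8}$$

*The gain.* By the second event, $g_j$ is at least the mass of the coordinates of rank at most $d_j$ that lie in $S_j$. Lem. 11 with $a=q/k$ and $b=q$ gives $g_J\ge200P$, except with probability $0.01$.

Suppose $\|v_{-D}\|_2^2\ge Z/2$. Then $2Q\le4k(\|v_{-D}\|_2^2/q)^{p/2}$, and (8) proves the lemma.

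Otherwise $\sum_{j=1}^Jd_jv_{(d_j)}^2\ge\sum_{q<t\le D}v_{(t)}^2>Z/2$. So some $j$, determined by $v$, has $d_jv_{(d_j)}^2\ge Z/(2(j+1)^2)$. Lem. 11 with $a=b=d_j$ gives $g_j\ge\frac12r_jv_{(d_j)}^p\ge100Q$, except with probability $0.01$. Then $\frac12\sum_jg_j\ge\max\{100P,50Q\}\ge P+2Q$, and (8) again proves the lemma. □

We combine these lemmas to obtain the main result of the section.

**Theorem 13.** *For $1\le p\le2$, $\mathrm{SRPSK}_p$ has:*

*(a) a confined solution with $O(kL/\epsilon)$ measurements, if $\epsilon>0$;*

*(b) a solution with $O(M)$ measurements;*

*(c) for $p=2$, a confined solution with $O(n-s+\sqrt{nkL})$ measurements, even if $\epsilon=0$.*

*Proof.* Write $\mathrm{OPT}=\|x-x_{S,k}\|_p^p$. Run Lem. 10 with $\delta=0.1$ and let $v=x-\hat x$. Since $v$ agrees with $x$ outside $T$, with probability $0.9$ we have
$$\|v\|_p^p\le\mathrm{OPT}+\Phi_{k,q}(v)\le\mathrm{OPT}+2(k/q)\|v\|_p^p. \tag{9}$$

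(a) Take $q=k\lceil4/\epsilon\rceil$ in (9).

(b) If $L<\bar\epsilon\Lambda$, then $\Lambda>1$. Hence $\bar\epsilon=\epsilon$ and $M=kL/\epsilon$, and (a) applies.

Otherwise take $h,d$ from Lem. 1, so that $M=dL/h^2=kh^p\Lambda$. For a large constant $C$, set
$$q=k\lceil Cd/(kh^2)\rceil,\qquad J=\lceil\log_2h^2\rceil,\qquad D=2^Jq\ge Cd.$$
Items 2 and 3 of Lem. 1 give $L\le4\ln h+12\Lambda\le12\Lambda\ln(eh)$. Hence
$$\frac d{kh^2}=\frac{h^p\Lambda}L\ge\frac h{12\ln(eh)}=\Omega((J+1)^3).$$
So $q=O(d/h^2)$, and $q\ge400(J+1)^3k$ for large $C$.

Apply Lem. 12 to $v$ and output $\hat x+\hat v$. The two stages use $O(qL+kh^p\Lambda)=O(M)$ rows, and both succeed with probability at least $0.8$. The terms $\Phi_{k,q}(v)$ cancel, and (9) gives $\|v\|_p^p\le2\,\mathrm{OPT}$. By (3),
$$\|x-\hat x-\hat v\|_p^p-\mathrm{OPT}\le4k\big(\|v_{-D}\|_2^2/q\big)^{p/2}\le\frac{4k\,2^{Jp/2}}D\|v\|_p^p\le\frac{16\bar\epsilon}C\,\mathrm{OPT}.$$
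This proves (4) if $\epsilon\ge\epsilon_0$. If $\epsilon<\epsilon_0$, then $D\ge d=n$. In that case $v_{-D}=0$, and the error is at most $\mathrm{OPT}$.

(c) Let $q=k\lceil\sqrt{n/(kL)}\rceil$, $q'=q+Kk$ and $w=(x_S)_{-q'}$. We first suppress the coordinates outside $S$ by least squares, as in [3]. Let $\mathcal V$ be the set of vectors that have at most $q'$ nonzeros in $S$ and are arbitrary elsewhere. Differences of such vectors lie in at most $e^{2q'L}$ subspaces, each of dimension at most $n-s+2q'$.

Let $G$ have $m'=O(n-s+q'L)$ rows of independent $N(0,1/m')$ entries. On a fixed subspace of dimension at most $m'/16$, its singular values lie in $[1/2,2]$ except with probability $2e^{-m'/32}$ [5]. So with probability $0.99$, we have $\|Gw\|_2\le2\|w\|_2$ and $\|Gy\|_2\ge\|y\|_2/2$ for all $y\in\mathcal V-\mathcal V$.

Let $\tilde x\in\mathcal V$ minimize $\|G(x-\tilde x)\|_2$. Since $x-w\in\mathcal V$,
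$$\|\tilde x-(x-w)\|_2\le4\|Gw\|_2\le8\|w\|_2.$$
Thus $x'=x-\tilde x_{\bar S}$ agrees with $x$ on $S$ and has $\|x'_{\bar S}\|_2\le8\|w\|_2$.

Now run Lem. 10 on $x'$ with $\delta=0.1$, and let $v=x_S-\hat x$. For $p=2$ we have $\Phi_{k,q}(y)=(k/q)\|y_{-q/k}\|_2^2$. Also $\|w\|_2\le\|(x_{S\setminus T})_{-q/k}\|_2\le\|v_{-q/k}\|_2$. Therefore
$$\|v\|_2^2\le\|x_S-x_{S,k}\|_2^2+65(k/q)\|v_{-q/k}\|_2^2.$$

Finally, measure each coordinate directly with probability $\pi=\min\{1,400k/q\}$. We give up if more than $100\pi n$ are chosen, which has probability at most $0.01$. Correct $\hat x$ on the measured coordinates of $S$. If $\pi=1$, this removes all error on $S$. Otherwise, by Lem. 11 with $a=q/k$ and $b=n$, it removes at least $200(k/q)\|v_{-q/k}\|_2^2$ with probability $0.99$.

In either case the output is confined and satisfies (4) with $\epsilon=0$. The number of rows is $O(n-s+qL+nk/q)=O(n-s+\sqrt{nkL})$. □

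The decoders in (a) and (b) take time polynomial in the size of $A$. The decoder in (c) uses exhaustive search.
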